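# Universal Learning of Point Process Intensities with Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum of basis functions passed through a transfer function can represent every continuous point process intensity. Whether maximum likelihood training finds such a representation has remained open. We show that each of the five bases of the UNIPoint model has local minima whose error does not decrease with width. We then remove this obstruction for the exponential and power law bases, by constraining their parameters and subtracting a fixed multiple of the average basis function. For every continuous intensity, gradient descent on the coefficients and exponents of this model converges from almost every initialisation, and its limit is as accurate as polynomial approximation of a degree set by the offset. From $n$ observed intervals it attains the minimax rate $n^{-2s/(2s+1)}$ for every smoothness $s>1$. This holds at every width above $n^{1/(2s+1)}$, with no penalty and no early stopping, and the width threshold is optimal up to a constant. With a fixed recurrent encoder, the guarantee extends to history dependent intensities learned from a single event sequence.

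**Keywords:** universal approximation, point process, gradient descent, loss landscape, total positivity

## 1. Introduction

Many current models of event data obtain the intensity of a point process from a recurrent neural network (Du et al., 2016; Mei and Eisner, 2017; Omi et al., 2019). In UNIPoint (Soen et al., 2020), the network outputs the parameters of $J$ basis functions after each event. Their sum, passed through a softplus, is the intensity until the next event. Soen et al. prove that such sums are universal approximators, and point out that this gives no guarantee of learnability. In their experiments, accuracy stops improving at about eight basis functions. They suggest two causes, harder optimisation and overfitting, and leave open how learnability depends on the basis.

We prove a theorem that covers the same targets as universal approximation, but concerns the network that training returns. No such theorem holds for the original model, because any number of basis functions can merge into one and stay merged. We therefore keep the coefficients nonnegative, keep the exponents in a compact interval, and subtract $K!$ times the average basis function, where $K$ is an integer chosen in advance. For every width $J\ge K$ and almost every initialisation, gradient descent on $n\gtrsim K^3$ intervals then converges, and with high probability

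$$
\text{excess log-loss}\ \lesssim\ \big(\text{error of the best polynomial of degree }K/4\big)^2+\frac Kn+e^{-K}.
$$

The width does not appear in this bound, so neither of the two suggested causes can spoil it.

The offset works as follows. The trainable part of the model must fit the target plus a large positive mixture of basis functions. Such a mixture pushes coincident exponents apart. An arbitrary target, or sampling noise, can resist this push. We show that it can do so only after the offset has been fitted about as accurately as the target can be. By then there are so many distinct exponents that the target is well approximated too.

Our contributions are:

**(C1)** A universal learning theorem for the exponential and power law bases, with the minimax rate (Theorem 7 and Corollary 8);

**(C2)** An extension to history dependent intensities observed along one sequence (Theorem 9);

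**(C3)** Converse results: all five original bases have bad local minima at every width, and the width and offset we use are essentially necessary (Propositions 10 and 11).

## 2. Related Work & Notation

### 2.1 Neural Point Processes

Shchur et al. (2020) and Soen et al. (2020) prove that accurate models exist. Chen et al. (2024) bound the excess risk of recurrent point processes, and Yara and Terada (2026) analyse deep estimators of Poisson intensities. Both statistical studies concern an exact global optimiser of the likelihood. If the exponents of a basis sum are frozen, fitting is a classical convex problem. Our subject is the nonconvex problem posed by UNIPoint, in which the exponents are trained.

### 2.2 Loss Landscapes

Fukumizu and Amari (2000) showed that duplicating a unit produces a local minimum or a saddle, according to the sign of a second derivative. We use their computation in both directions. Spurious valleys can occur at every width (Venturi et al., 2019). Convergence results for general targets typically need a very wide network and a prescribed initial distribution (Chizat and Bach, 2018; Nitanda and Suzuki, 2021; Chizat, 2022). We take the squared parameterisation of coefficients from this literature.

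An auxiliary neuron can remove bad local minima (Liang et al., 2018), but may only move them to infinity (Sohl-Dickstein and Kawaguchi, 2019). In our model the iterates converge. Osband et al. (2018) also add a fixed function to a network, in order to represent uncertainty.

### 2.3 Total Positivity

Counting sign changes of exponential sums is classical (Karlin and Studden, 1966), as is its use for mixture likelihoods (Lindsay, 1995). The closest recent work is the preprint arXiv:2612.34252, which proves global convergence of EM for univariate Gaussian mixtures with free weights. It shows that suboptimal stationary points are unstable to splitting. Logarajah et al. (2026) use total positivity to study the landscape of weighted maximum mean discrepancy.

In those problems the target is itself a positive mixture of the kernel being fitted. Positive mixtures of exponentials are convex, so they are far from dense in the continuous functions. Our new ingredients are the offset and a uniform angle bound (Lemma 5), which together handle arbitrary targets and noisy data. We know of no earlier minimax guarantee for a neural point process trained from almost every initialisation.

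### 2.4 Notation

Fix $T>0$ and an interval $I=[\beta_-,\beta_+]$ of length $|I|>0$. Put $B=\max(1,|\beta_-|,|\beta_+|)$. For an interarrival time $\tau\in[0,T]$, let

$$
x=\tau/T\quad\text{(exponential basis)},\qquad x=\frac{\log(1+\tau)}{\log(1+T)}\quad\text{(power law basis)}.
$$

Both bases then have the form $\phi_\beta(x)=e^{\beta x}$. We regard functions and measures on $[0,T]$ as living on $[0,1]$, and norms $\|\cdot\|_p$ refer to $dx$, which is comparable to $d\tau$. For a measure $r$ we write $r(u)=\int u\,dr$.

The softplus is $f(y)=\log(1+e^y)$. The uniform distance from $g$ to the polynomials in $x$ of degree at most $d$ is $\mathcal E_d(g)$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on $T$, $I$ and the bound $R$ introduced below.

## 3. Temporal Point Process

Let $\tau_1,\tau_2,\dots$ be interarrival times adapted to a filtration $(\mathcal F_i)$. Given $\mathcal F_{i-1}$, let $\lambda_i(\tau)$ be the intensity at time $\tau$ after the previous event. We model it on $[0,T]$ and censor longer intervals. For a model intensity $f(g)$, the negative log-likelihood per interval is

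$$
L(g)=\int f(g)\,dP-\int\log f(g)\,dQ, \tag{1}
$$

where

$$
dP=\tfrac1n\#\{i\le n:\tau_i\ge\tau\}\,d\tau,\qquad Q=\tfrac1n\sum_{i\le n:\ \tau_i\le T}\delta_{\tau_i}.
$$

Every continuous, strictly positive intensity equals $f(g^\circ)$ for a continuous $g^\circ$. We assume $\|g^\circ\|_\infty\le R$. Let $S(\tau)=\exp(-\int_0^\tau f(g^\circ))$. The *population loss* is (1) with $dP=S\,d\tau$ and $dQ=Sf(g^\circ)\,d\tau$. In both cases $P$ has mass at most $T$ and $Q$ has mass at most $1$.

We measure error by the excess population loss

$$
\mathrm{KL}(g^\circ,g)=\int_0^T S\Big[f(g)-f(g^\circ)-f(g^\circ)\log\frac{f(g)}{f(g^\circ)}\Big]d\tau .
$$

This is the Kullback–Leibler divergence between the two censored interarrival laws.

The inequalities $t/(1+t)\le\log(1+t)\le t$ give

$$
0<f',\,f'',\,f'/f\le1,\qquad -1\le(\log f)''\le0 .
$$

Hence $L$ is convex in $g$. Its derivative in a direction $u$ is $-r_g(u)$, where the *residual* is the signed measure

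$$
r_g=(f'/f)(g)\,Q-f'(g)\,P .
$$

For the population loss, $r_{g^\circ}=0$.

**Lemma 1** *Let $g$ be continuous and $\Delta=g^\circ-g$. Then*

$$
c\int\frac{\Delta^2\,dx}{1+|\Delta|}\le \mathrm{KL}(g^\circ,g)\le C\int\frac{\Delta^2\,dx}{1+|\Delta|}. \tag{2}
$$

*If $P\ge c\,dx$, there is a measure $w$ such that*

$$
r_g=r_{g^\circ}+\Delta\,w,\qquad \frac{c\,dx}{1+|\Delta|}\le w\le P+Q. \tag{3}
$$

**Proof** As a function of the value of $g$, the integrand of $\mathrm{KL}$ is convex and vanishes with its derivative at $g^\circ$. Its first two derivatives are bounded, and its second derivative is at least $c$ within distance $1$ of $g^\circ$. This gives (2). For (3), take

$$
w=\Big(\int_0^1f''(g^\circ-t\Delta)\,dt\Big)P-\Big(\int_0^1(\log f)''(g^\circ-t\Delta)\,dt\Big)Q .
$$

The lower bound comes from the range $t\le1/(1+|\Delta|)$ in the first term. ∎

We will also use the following case of the Cauchy–Schwarz inequality:

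$$
\|u\|_1^2\le(1+\|\Delta\|_1)\int\frac{u^2\,dx}{1+|\Delta|}. \tag{4}
$$

## 4. Point Process Universal Learning

We first define the model, prove two lemmas about exponential sums, and describe the limits of gradient descent. We then treat learning between two events, followed by learning for event sequences.

### 4.1 Offset Basis Sums

**Definition 2** Let $\Phi=|I|^{-1}\int_I\phi_\beta\,d\beta$. The *offset basis sum* with width $J$, offset $M>0$ and parameters $\theta=(a_j,b_j)_{j\le J}\in\mathbb R^{2J}$ is

$$
g_\theta=\sum_{j=1}^J a_j^2\,\phi_{\beta_j}-M\Phi,\qquad \beta_j=\frac{\beta_-+\beta_+}2+\frac{|I|}2\sin b_j .
$$

Its intensity is $f(g_\theta)$, and we write $L(\theta)=L(g_\theta)$.

The offset is not trained. Gradient descent is the iteration $\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t)$.

**Definition 3** *Training guarantees* a property of $\theta$ if both of the following hold:

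1. Every local minimum of $L$ has the property.
2. For every bounded set of initial values there is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0)$, gradient descent from Lebesgue almost every point of the set converges to a limit with the property.

The threshold $\eta_0$ may depend on the data, $J$ and $M$.

### 4.2 Exponential Sums

Write $\phi[z_1,\dots,z_k]$ for the divided difference of $\beta\mapsto\phi_\beta$, with repeated nodes allowed. The Hermite–Genocchi formula states that

$$
\phi[z_1,\dots,z_{k+1}](x)=\frac{x^k}{k!}\,\mathbb E\,e^{xY}, \tag{5}
$$

where $Y$ is a uniformly random convex combination of the nodes. Given a list $z_1,\dots,z_N$ in $I$, let $V$ be the span of $\phi[z_1,\dots,z_k]$ for $1\le k\le N$. This is the kernel of $\prod_i(d/dx-z_i)$, and $V=\{0\}$ if $N=0$. Newton's interpolation formula gives

$$
\phi_\beta-\prod_{i=1}^N(\beta-z_i)\cdot\phi[z_1,\dots,z_N,\beta]\in V. \tag{6}
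$$

Call the list *admissible* if each interior point in it occurs twice and each endpoint of $I$ occurs at most once. For such a list, choose the sign that makes $\omega(\beta)=\pm\prod_i(\beta-z_i)$ nonnegative on $I$. With the same sign, put $\psi_\beta=\pm\phi[z_1,\dots,z_N,\beta]$. Let $\bar\omega$ be the average of $\omega$ on $I$, and let $\pi$ be the probability measure on $I$ with density proportional to $\omega$. Then

$$
\phi_\beta-\omega(\beta)\psi_\beta\in V,\qquad \Phi-\bar\omega\Psi\in V,\qquad\text{where }\Psi=\int\psi_\beta\,d\pi(\beta). \tag{7}
$$

Let $\mathcal U_N$ be the set of functions $\sum_{k=0}^Nc_kx^kG_k(x)$ in which each $G_k(x)=\mathbb Ee^{xY_k}$ for some random variable with $|Y_k|\le B$. By (5) and (7), it contains $V+\mathbb R\Phi$ and $V+\mathbb R\psi_\gamma$ for every admissible list of length $N$ and every $\gamma\in I$. These functions behave like polynomials, wherever the nodes lie.

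**Lemma 4**

1. *For an admissible list, every $g\in V-M\Phi$ satisfies $|M|\le C^{N+1}N!\,\|g\|_1$.*
2. *If $K\ge C$ and $u\in\mathcal U_{2K}$, there is a polynomial $p$ of degree less than $3K$ with $\|u-p\|_\infty\le e^{-K}\|u\|_1$. Moreover $\|u\|_\infty\le CK\|u\|_2$.*
3. *For any list with $N\ge2d$, every polynomial $p$ of degree at most $d$ is within uniform distance $C^{d+1}\|p\|_\infty/d!$ of $V$.*

**Proof** The shifted Legendre polynomial of degree $k$ is bounded by $1$, has squared norm $1/(2k+1)$, and has absolute coefficient sum at most $6^k$. Expanding $p=\sum_{k\le d}p_kx^k$ in this basis gives, for an absolute constant $C_0$,

$$
\sum_k|p_k|\le C_0^{d+1}\|p\|_1,\qquad \|p\|_\infty\le(d+1)\|p\|_2. \tag{8}
$$

Let $u=\sum_{k\le N}c_kx^kG_k$ and $\Sigma=\sum_k|c_k|$. Form $p^{(\ell)}$ by replacing each $G_k$ with its Taylor polynomial of degree less than $\ell$. Then

$$
\|u-p^{(\ell)}\|_\infty\le\Sigma\,e^BB^\ell/\ell!. \tag{9}
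$$

Put $t=1/(3B)$ and consider the norm $\sum_k|p_k|t^k$ on polynomials. Since $G_k(0)=1$ and $e^{Bt}-1<1/2$, the norm of $p^{(\ell)}$ is at least $\frac12\sum_k|c_k|t^k$. Hence

$$
\tfrac12t^N\Sigma\le C_0^{N+\ell}\big(\|u\|_1+\Sigma\,e^BB^\ell/\ell!\big).
$$

Take $\ell=N+\ell_0$. As $\ell!\ge N!\,\ell_0!$, a large constant $\ell_0$ makes the coefficient of $\Sigma$ on the right at most $t^N/4$ for every $N$. Therefore

$$
\sum_k|c_k|\le C^{N+1}\|u\|_1. \tag{10}
$$

For part 1, equations (5) and (7) represent $g$ with $|c_N|=|M|\bar\omega/N!$. Applying (8) to $\omega(\beta_-+|I|x)$ gives $\bar\omega\ge|I|^NC_0^{-N-1}$. Now use (10).

For part 2, combine (10) with (9) at $\ell=K$. The bound on $\|u\|_\infty$ then follows from (8).

For part 3, use only the first $2d$ nodes. Formulas (5) and (6) remain valid for complex $\beta$, with $V$ complexified. On $|\beta|=1$ the remainder in (6) has modulus at most $(2B)^{2d}e^B/(2d)!$. Differentiate $k\le d$ times at $\beta=0$ and apply Cauchy's estimate. This places $x^k$ within $k!(2B)^{2d}e^B/(2d)!\le C^{d+1}/d!$ of $V$. Summing with (8) finishes the proof. ∎

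The next lemma is the central estimate. Its constant does not depend on the number of nodes, their positions, or the weight. Independence of the weight matters because the measure in (3) depends on the fitted network.

**Lemma 5** *Fix an admissible list and a finite measure $w$ that dominates a positive multiple of $dx$. Let $u^\perp$ be $u$ minus its $L^2(w)$ projection onto $V$. For every $\gamma\in I$,*

$$
\langle\Phi^\perp,\psi_\gamma^\perp\rangle_w\ \ge\ e^{-|I|}\,\|\Phi^\perp\|_w\,\|\psi_\gamma^\perp\|_w\ >0 .
$$

**Proof** Put $H(\beta,\gamma)=\langle\psi_\beta^\perp,\psi_\gamma^\perp\rangle_w$. By (6) and continuity in $\gamma$, the operator $\prod_i(d/dx-z_i)$ maps $\psi_\gamma^\perp$ to $\pm\phi_\gamma$, which has no zeros. By Rolle's theorem, each factor reduces the number of zeros by at most one. So $\psi_\gamma^\perp$ has at most $N$ zeros, and in particular $H(\gamma,\gamma)>0$.

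Say that a signed measure has *at most $k$ sign changes* if $[0,1]$ splits into at most $k+1$ consecutive intervals on each of which it has one sign. The measure $\psi_\gamma^\perp w$ has at most $N$ sign changes. By (7), its Laplace transform is

$$
\int e^{\beta x}\psi_\gamma^\perp\,dw=\omega(\beta)H(\beta,\gamma).
$$

We divide out the factors of $\omega$ one at a time. Suppose $\nu$ has at most $k\ge1$ sign changes, and its transform $F$ vanishes at $z$. Let $U(y)=\int_{[0,y]}e^{zx}d\nu$, so that $U(1)=0$. Fubini's theorem gives

$$
\frac{F(\beta)}{\beta-z}=-\int_0^1e^{\beta y}e^{-zy}U(y)\,dy .
$$

If $U$ alternated strictly in sign at $y_0<\dots<y_k$, then $e^{zx}\nu$ would give alternating masses to the $k+2$ intervals $[0,y_0],(y_0,y_1],\dots,(y_k,1]$. This is impossible. Thus $F(\beta)/(\beta-z)$ is the transform of a measure with at most $k-1$ sign changes.

After $N$ divisions, $H(\cdot,\gamma)$ is the transform of a measure on $[0,1]$ with one sign. That sign is positive because $H(\gamma,\gamma)>0$. Consequently

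$$
H(\beta,\gamma)\ge e^{-|I|}H(\beta',\gamma)>0\qquad\text{for all }\beta,\beta',\gamma\in I .
$$

Taking $\beta'=\gamma$ and integrating against $\pi$ gives $\langle\Psi^\perp,\psi_\gamma^\perp\rangle_w\ge e^{-|I|}\|\psi_\gamma^\perp\|_w^2$. Integrating $H(\gamma,\beta)\ge e^{-|I|}H(\beta',\beta)$ against $\pi\otimes\pi$ gives $\langle\Psi^\perp,\psi_\gamma^\perp\rangle_w\ge e^{-|I|}\|\Psi^\perp\|_w^2>0$. Take the geometric mean and use $\Phi^\perp=\bar\omega\Psi^\perp$. ∎

### 4.3 Limits of Gradient Descent

Call unit $j$ *active* if $a_j\ne0$. Associate with $\theta$ the admissible list formed from the distinct exponents of its active units. Its length $N$ equals $2J$ exactly when all units are active, with distinct interior exponents. With $g=g_\theta$ and $D(\beta)=r_g(\phi_\beta)$, we have

$$
\frac{\partial L}{\partial a_j}=-2a_jD(\beta_j),\qquad \frac{\partial L}{\partial b_j}=-\frac{|I|}2a_j^2D'(\beta_j)\cos b_j. \tag{11}
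$$

At a critical point, $D$ therefore vanishes on the list, counting multiplicities. Hence

$$
r_g(v)=0\ \text{ for all }v\in V,\qquad D(\beta)=\omega(\beta)\,r_g(\psi_\beta). \tag{12}
$$

**Lemma 6** *Suppose $P\ne0$. Training guarantees that $\theta$ is a critical point at which either $N=2J$, or $r_g(\psi_\gamma)\le0$ for some $\gamma\in I$.*

**Proof** The loss is real analytic and periodic in each $b_j$. As $\|a\|\to\infty$, the function $g_\theta$ is uniformly comparable to $\|a\|^2$, so $L\to\infty$. Thus sublevel sets are compact when each $b_j$ is taken modulo $2\pi$.

Choose an open sublevel set containing the initial values. Choose $\eta_0$ so that $\eta_0\|\nabla L\|\le1$ and $\eta_0\|\nabla^2L\|\le1$ within distance $1$ of it. For $\eta<\eta_0$, each step decreases $L$ by at least $\frac\eta2\|\nabla L\|^2$, and the update is a local diffeomorphism of this set into itself. Two standard results now apply.

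- For an analytic loss, a sequence with this descent property and an accumulation point converges, and $\sum_t\|\nabla L(\theta_t)\|<\infty$ (Absil et al., 2005; Attouch et al., 2013). The argument is local, so it applies modulo $2\pi$.
- When the update is a local diffeomorphism, preimages of null sets are null, and only a null set of initial values converges to critical points whose Hessian has a negative eigenvalue (Lee et al., 2019).

So for almost every initial value, the limit has a positive semidefinite Hessian and no $a_j$ vanishes at a finite time.

Let $\theta$ be such a limit, or a local minimum. Suppose that $N<2J$ and $r_g(\psi_\gamma)>0$ on $I$. By (12), $D>0$ on $I$ away from the nodes, $D''>0$ at interior nodes, and $D$ has positive inward derivative at endpoint nodes. One of three cases occurs.

*Case 1: an active unit $j$ lies at an endpoint.* Then $\partial g/\partial b_j=0$, so

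$$
\frac{\partial^2L}{\partial b_j^2}=\frac{|I|}2a_j^2D'(\beta_j)\sin b_j<0 .
$$

This is a contradiction.

*Case 2: active units $i,j$ share an interior exponent $z$.* Move their exponents to $z+ta_j^2$ and $z-ta_i^2$. The first derivative of $g$ at $t=0$ vanishes. The second derivative of $L$ is $-a_i^2a_j^2(a_i^2+a_j^2)D''(z)<0$, again a contradiction.

*Case 3: all nodes are interior and some unit $j$ is inactive.* First let $\theta$ be a local minimum. If $\beta_j$ is not a node, then $\partial^2L/\partial a_j^2=-2D(\beta_j)<0$. If it is a node, transfer a little weight to $j$ from an active unit at that node. This leaves $g$ unchanged and gives a local minimum that falls under Case 2.

Now let $\theta$ be a limit of gradient descent, and write $D_t$ for the function $D$ at time $t$. By (11),

$$
a_j(t+1)=a_j(t)\big(1+2\eta D_t(\beta_j(t))\big).
$$

If $\beta_j$ is not a node, the factors eventually exceed $1$, so $a_j(t)$ cannot tend to zero. Otherwise $\beta_j=\beta_i$ for an active $i$. For large $t$, the function $D_t$ is convex on a fixed neighbourhood of this node. Hence

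$$
D_t(\beta_j(t))\ge D_t(\beta_i(t))-|I|\,|D_t'(\beta_i(t))| .
$$

Since $a_i$ and $\cos b_i$ have nonzero limits, (11) shows that the right side is $O(\|\nabla L(\theta_t)\|)$. This is summable, so again $a_j(t)$ cannot tend to zero. ∎

### 4.4 Learning Between Two Events

We allow the intensity to vary by an amount $\rho$ from one interval to the next. For independent, identically distributed intervals, $\rho=0$.

**Theorem 7** *There is a constant $C=C(T,I,R)$ with the following property. Let $g^\circ$ be continuous with $\|g^\circ\|_\infty\le R$, and suppose that $\|\lambda_i-f(g^\circ)\|_\infty\le\rho$ for all $i\le n$. Assume*

$$
K\ge C,\qquad M=K!,\qquad n\ge CK^3,\qquad \rho\le1/C .
$$

*With probability at least $1-2e^{-K}$, simultaneously for all widths $J\ge K$, training guarantees*

$$
\mathrm{KL}(g^\circ,g_\theta)\le C\Big(\mathcal E_{\lfloor K/4\rfloor}(g^\circ)^2+\frac Kn+\rho^2+e^{-K}\Big). \tag{13}
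$$

*For the population loss, the conclusion holds deterministically with $K/n$ and $\rho^2$ deleted.*

**Proof** Put $\zeta=\sqrt{K/n}+e^{-K}$.

*Step 1: the data.* We show that, with the stated probability,

$$
P\ge c\,dx,\qquad |r_{g^\circ}(u)|\le C\rho\|u\|_1+C\zeta\|u\|_2\quad\text{for all }u\in\mathcal U_{2K}. \tag{14}
$$

For the population loss this is immediate, with $\rho=0$ and $\zeta=e^{-K}$.

Each event $\{\tau_i\ge T\}$ has conditional probability at least $c$. Azuma's inequality gives the first bound outside probability $e^{-cn}\le e^{-K}$.

For the second bound, write $r_{g^\circ}(u)=\frac1n\sum_iX_i(u)$, where

$$
X_i(u)=\mathbf 1_{\tau_i\le T}\,\big[u\,(f'/f)(g^\circ)\big](\tau_i)-\int_0^{\tau_i\wedge T}u\,f'(g^\circ)\,d\tau .
$$

If $S_i$ is the conditional survival function of $\tau_i$, then

$$
\mathbb E[X_i(u)\mid\mathcal F_{i-1}]=\int_0^T S_i\,u\,(f'/f)(g^\circ)\,\big(\lambda_i-f(g^\circ)\big)\,d\tau ,
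$$

which has modulus at most $C\rho\|u\|_1$. Also $|X_i(u)|\le C\|u\|_\infty$ and $\mathbb E[X_i(u)^2\mid\mathcal F_{i-1}]\le C\|u\|_2^2$.

Let $Z(u)$ be the average of the conditionally centred $X_i(u)$. For a polynomial $p$ of degree less than $3K$ with $\|p\|_2=1$, equation (8) and the martingale Bernstein inequality (Freedman, 1975) give

$$
\mathbb P(|Z(p)|>t)\le2\exp\Big(-\frac{c\,nt^2}{1+Kt}\Big).
$$

The unit sphere of these polynomials has a $\frac12$-net with at most $5^{3K}$ points. Take $t$ to be a large constant multiple of $\sqrt{K/n}$; the hypothesis on $n$ ensures $Kt\le1$. Outside probability $e^{-K}$, we obtain $|Z(p)|\le C\sqrt{K/n}\,\|p\|_2$ for all such polynomials. Lemma 4(2) and the bound $|Z(u)|\le C\|u\|_\infty$ now give (14).

The rest of the proof is deterministic. Let $g=g_\theta$ for any $\theta$ satisfying the conclusion of Lemma 6. Let $\Delta$ and $w$ be as in Lemma 1.

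*Step 2: the coefficients satisfy $\|a\|^2\le CM$.* Put $G=g+M\Phi$, so that $G\ge e^{-B}\|a\|^2$. Since $G\in V$, we have $r_g(G)=0$. If $\|a\|^2\ge2e^{2B}M$, then $g\ge G/2>0$. It follows that $f'(g)\ge\frac12$ and $(f'/f)(g)\le2/G$. Thus $0=r_g(G)\le2-c\|a\|^2$, which proves the claim.

*Step 3: a test function.* If $N\ge2K$, shorten the list to its first $2K$ entries and redefine $V$ accordingly. The residual still annihilates $V$. By (5), (6) and Step 2, there is $\tilde g\in V$ with

$$
\|g-\tilde g\|_\infty\le CK!\,\frac{|I|^{2K}}{(2K)!}\le e^{-K}.
$$

If $N<2K$, keep the list and put $\tilde g=g$.

In either case let $v$ be a best uniform approximation to $g^\circ$ from $V$, and put

$$
y=\|v-\tilde g\|_w,\qquad \delta=\|g^\circ-v\|_\infty+\|g-\tilde g\|_\infty\le R+1 .
$$

Then $v-\tilde g\in\mathcal U_{2K}$ and $\|\Delta-(v-\tilde g)\|_\infty\le\delta$. We claim that some $u\in\mathcal U_{2K}$ satisfies

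$$
\|u\|_w=y,\qquad r_g(u)\le0,\qquad \langle v-\tilde g,u\rangle_w\ge e^{-|I|}y^2. \tag{15}
$$

In the first case, take $u=v-\tilde g$. In the second case $N<2J$, so Lemma 6 supplies $\gamma$ with $r_g(\psi_\gamma)\le0$. Write $v-g=v_0+M\Phi^\perp$ with $v_0\in V$, and take

$$
u=v_0+M\frac{\|\Phi^\perp\|_w}{\|\psi_\gamma^\perp\|_w}\,\psi_\gamma^\perp .
$$

Then (15) follows from (12) and Lemma 5.

*Step 4: the error bound in terms of $\delta$.* By (3) and (15), $\langle\Delta,u\rangle_w\le|r_{g^\circ}(u)|$. Using (14),

$$
e^{-|I|}y^2\le C\delta y+C\rho\|u\|_1+C\zeta\|u\|_2. \tag{16}
$$

We bound the two norms of $u$. First, $\|\Delta\|_w\le y+C\delta$. Applying (3) and (4) to $\Delta$ gives $1+\|\Delta\|_1\le C(1+y)^2$. Applying them to $u$ then gives $\|u\|_1\le C(1+y)y$.

Next put $\Gamma=1+\|\Delta\|_\infty$. By (3), $\|\cdot\|_2\le C\sqrt\Gamma\,\|\cdot\|_w$. Lemma 4(2) yields

$$
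\Gamma\le C+\|v-\tilde g\|_\infty\le C+CK\sqrt\Gamma\,y .
$$

So $\sqrt\Gamma\le C(1+Ky)$, and $\|u\|_2\le C(1+Ky)y$. Substituting into (16),

$$
y\le C(\delta+\rho+\zeta)+C(\rho+K\zeta)\,y .
$$

The hypotheses make the last term at most $y/2$. Therefore

$$
\|\Delta\|_w\le C(\delta+\rho+\zeta),\qquad \|g\|_1\le C. \tag{17}
$$

*Step 5: there are many nodes.* Suppose $N<K/2$. Then Lemma 4(1) and (17) give

$$
(K/2)^{K/2}\le K!/N!\le C^{K},
$$

which is false for large $K$. So the list, whether shortened or not, has at least $2d$ entries, where $d=\lfloor K/4\rfloor$.

The best polynomial approximation of degree $d$ to $g^\circ$ has uniform norm at most $2R$. Lemma 4(3) therefore gives $\delta\le\mathcal E_d(g^\circ)+2e^{-K}$. Finally, (2) and (3) give $\mathrm{KL}(g^\circ,g)\le C\|\Delta\|_w^2$, and (17) proves (13). ∎

**Corollary 8** *Let $\lambda$ be continuous and strictly positive on $[0,T]$, and put $g^\circ=f^{-1}(\lambda)$.*

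1. *For every $\varepsilon>0$ there is $K$ such that, with offset $K!$ and any width $J\ge K$, training on the population loss guarantees $\mathrm{KL}(g^\circ,g_\theta)\le\varepsilon$.*
2. *Suppose $\lambda$ has Hölder smoothness $s>1$, and we observe $n$ independent intervals with this intensity. Put $K=\lceil n^{1/(2s+1)}\rceil$ and $M=K!$. For large $n$, with probability at least $1-2e^{-K}$, training at any width $J\ge K$ guarantees*

$$
\mathrm{KL}(g^\circ,g_\theta)=O\big(n^{-2s/(2s+1)}\big).
$$

**Proof** Weierstrass's theorem gives $\mathcal E_d(g^\circ)\to0$. Under the smoothness assumption, Jackson's theorem gives $\mathcal E_d(g^\circ)=O(d^{-s})$ (DeVore and Lorentz, 1993), and $K^3/n\to0$ because $s>1$. Apply Theorem 7. ∎

The rate in part 2 is the classical minimax rate for smoothness $s$ (Tsybakov, 2009).

### 4.5 Learning for Event Sequences

Consider an infinite event sequence. Record the history before interval $i$ as

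$$
\mathcal H_i=(\tau_{i-1}\wedge T,\ \tau_{i-2}\wedge T,\ \dots)\in[0,T]^{\mathbb N},
$$

padded with $T$. Suppose that $\lambda_i(\tau)=f(g^*(\tau;\mathcal H_i))$ on $[0,T]$, where $g^*$ is continuous in the product topology and $|g^*|\le R$. The memory may be infinite, and we do not assume stationarity.

We use a fixed recurrent encoder, namely a shift register. It divides $[0,T]$ into $q$ equal bins and stores the bins of the $m$ most recent entries of the history. Let $h_i\in\mathbb R^{q^m}$ be the one-hot vector of its state before interval $i$. As in UNIPoint, a linear layer produces the basis parameters, $\theta_i=Ah_i$. We train the matrix $A$ on the likelihood of the first $n$ intervals, and write $g_A(\cdot\,;\mathcal H)$ for the resulting basis sum.

Let $\rho_{m,q}$ be the supremum of $\|g^*(\cdot\,;\mathcal H)-g^*(\cdot\,;\mathcal H')\|_\infty$ over histories with the same encoder state.

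**Theorem 9** *There are constants $C=C(T,I,R)$ and $C_m=C_m(T,I,R)$ with the following property. Suppose $K\ge C$, $M=K!$, $\rho_{m,q}\le1/C$ and $n\ge C_mq^mK^3$. With probability at least $1-3nq^me^{-K}$, for all $J\ge K$, training $A$ guarantees*

$$
\sup_{\mathcal H}\mathrm{KL}\big(g^*(\cdot\,;\mathcal H),g_A(\cdot\,;\mathcal H)\big)
\le C\Big(\sup_{\mathcal H}\mathcal E_{\lfloor K/4\rfloor}\big(g^*(\cdot\,;\mathcal H)\big)^2+\rho_{m,q}^2+e^{-K}\Big)+\frac{C_mq^mK}{n}.
$$

**Proof** Every bin has conditional probability at least $c/q$. Divide the sequence into blocks of $m+1$ intervals. In each block, a given state is visited with conditional probability at least $(c/q)^m$. Each state is therefore visited infinitely often, and its number of visits up to $n$ stochastically dominates a binomial variable with mean

$$
2n_0=\lfloor n/(m+1)\rfloor(c/q)^m .
$$

For $C_m$ large, $n_0\ge CK^3$. By Chernoff's bound, every state has at least $n_0$ visits outside probability $q^me^{-K}$.

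Fix a state, and let $g^\circ=g^*(\cdot\,;\mathcal H)$ for one history in it. The indices $i_1<i_2<\cdots$ of its visits are predictable. Given $\mathcal F_{i_k-1}$, the interval $\tau_{i_k}$ has intensity within $\rho_{m,q}$ of $f(g^\circ)$. Theorem 7 thus applies to the first $n'$ visits, for each fixed $n'\in[n_0,n]$. A union bound over states and $n'$ costs at most $2nq^me^{-K}$.

The total loss is a positively weighted sum of losses (1), one for each column of $A$. Both local minima and gradient descent separate by columns, so (13) holds for each column. To pass to other histories in the same state, use (2) and the inequality $(t+\rho)^2/(1+t+\rho)\le2t^2/(1+t)+2\rho^2$. ∎

Uniform continuity gives $\rho_{m,q}\to0$ as $m,q\to\infty$, and makes the polynomial approximation error tend to zero uniformly in $\mathcal H$. So every such process is learned to any prescribed accuracy, uniformly over histories: fix $m$ and $q$ large, take $K=\lceil n^{1/4}\rceil$, and let $n\to\infty$.

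Suppose further that $g^*$ depends only on the last $m$ intervals, is Lipschitz in them, and is uniformly Hölder of order $s>1$ in $\tau$. Then $q\asymp K^s$ and $K\asymp n^{1/(s(m+2)+1)}$ give the rate $n^{-2/(2+m+1/s)}$.

## 5. Evaluation

We now show that the changes to the model, and the sizes used in Theorem 7, are needed.

### 5.1 Comparison to the Original Bases

The five bases of Soen et al. (2020) are

$$
\alpha e^{\beta\tau},\qquad \alpha(1+\tau)^{-\beta},\qquad \alpha\cos(\beta\tau+\delta),\qquad \alpha\sigma(\beta\tau+\delta),\qquad \max(0,\alpha\tau+\beta),
$$

where $\sigma$ is the sigmoid.

**Proposition 10** *For each of these bases, with softplus transfer and no offset, there are an analytic intensity and a number $\varepsilon_0>0$ such that, at every width, the population loss has a local minimum with error $\varepsilon_0$.*

**Proof** For the last basis, take the constant intensity $1$. There is an open set of parameters on which every unit vanishes on $[0,T]$. On this set the fitted intensity is constantly $\log2$.

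Write each other basis as $\alpha\chi(\tau;p)$. We find $p_0$ and a nonzero analytic function $r$ such that $D(p)=\int\chi(\tau;p)r(\tau)\,d\tau$ satisfies $D(p_0)=0$ and $D\le0$ near $p_0$.

For the exponential and power law bases, take any interior $p_0$. For the sigmoid, take $p_0=(1,0)$. In these cases $\chi$ and its parameter derivatives of orders one and two are linearly independent. For the sigmoid this follows by comparing the poles of $\sigma,\sigma',\sigma''$ at the odd multiples of $\pi\sqrt{-1}$. We can therefore choose $r$ in their span so that $D$ and its gradient vanish at $p_0$, and its Hessian is negative definite.

For the cosine, take $p_0=(0,0)$ and a quadratic $r$ with $\int r=\int\tau r=0$ and $\int\tau^2r=2$. Then $D=-\beta^2\cos\delta+O(|\beta|^3)$.

Put $g_0=\chi(\cdot\,;p_0)$ and solve

$$
-S'=f(g_0)S+\varepsilon\,r\,f(g_0)/f'(g_0),\qquad S(0)=1 .
$$

For small $\varepsilon>0$, the function $\lambda=-S'/S$ is analytic and positive. For this target $r_{g_0}=\varepsilon r\,d\tau\ne0$, so $g_0$ has some error $\varepsilon_0>0$. Represent $g_0$ at width $J$ by $\alpha_j=1/J$ and $p_j=p_0$. For nearby parameters, convexity gives

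$$
L(g)\ge L(g_0)-r_{g_0}(g-g_0)=L(g_0)-\varepsilon\sum_j\alpha_jD(p_j)\ge L(g_0).\qquad∎
$$

For the exponential and power law bases, these minima have positive coefficients and can have their exponent inside $I$. The parameter constraints alone therefore do not remove them.

### 5.2 Number of Basis Functions

**Proposition 11** *Fix $s>0$, and allow constants to depend on $s$. For every $K\ge C$ there is $g^\circ$ in the unit Hölder ball of order $s$ with the following property. If $g=\sum_{j\le J}\alpha_j\phi_{\beta_j}-M\Phi$ has real coefficients and exponents in $I$, and either*

$$
J\le K\qquad\text{or}\qquad |M|+\sum_j|\alpha_j|\le K!,
$$

*then $\mathrm{KL}(g^\circ,g)\ge cK^{-2s}$.*

**Proof** Take $g^\circ=cK^{-s}\sin(12\pi Kx)$. We may assume $\mathrm{KL}(g^\circ,g)\le1$, so that $\|g\|_1\le C$ by (2) and (4). Then $g$ is uniformly within $Ce^{-K}$ of a polynomial $p$ of degree less than $3K$. In the first case this is Lemma 4(2). In the second it follows from Taylor's theorem.

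The polynomial keeps one sign on at least half of the $6K$ periods of $g^\circ$. Hence $\|g^\circ-p\|_1\ge\frac14\|g^\circ\|_1$, and $\|g^\circ-g\|_1\ge cK^{-s}$. Apply (2) and (4) once more. ∎

Thus, with bounded exponents, no training method improves the order $K^{-2s}$ at width $K$. Reaching that order at any width requires a total coefficient size of $\exp(\Omega(K\log K))$, matching the scale of our offset.

## 6. Conclusion

Universal approximation does not by itself make a basis trainable, since all five UNIPoint bases have bad local minima at every width. For the exponential and power law bases, a fixed offset makes every local minimum, and almost every limit of gradient descent, accurate at the optimal rate. The offset sets the statistical complexity of the model, and further basis functions leave the guarantee unchanged.

Our results concern full-batch gradient descent with exact integration and a fixed history encoder. They give no bound on the number of iterations, and a large offset calls for a small step size. Guarantees for a trained encoder, and for bases with more than one shape parameter, remain open.
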